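# An Elementary Convergence Proof for the Reweighted ℓ₁ Minimization Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Zhou stated in 2010 that every sequence generated by the iteratively reweighted ℓ₁ minimization algorithm (IRL1), with 0 < p < 1 and a fixed parameter ε > 0, converges to a stationary point of the ε-perturbed ℓ₂-ℓ_p problem. The standard route to such a result passes through the Kurdyka–Łojasiewicz inequality. We give a short proof that needs only calculus, linear algebra and the Arzelà–Ascoli theorem. Its main step shows that the problem has finitely many stationary points, whatever the matrix and the data. We also recover Chen and Zhou's sufficient conditions for the limit to be a minimizer along a coordinate half-line, and relax one of them by a factor of two.

**Keywords.** ℓ_p minimization, reweighted ℓ₁ algorithm, stationary points, global convergence, exponential sums.

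**AMS subject classification 2020.** 90C26, 90C46, 65K10

## 1 Introduction

Reweighted ℓ₁ algorithms look for sparse solutions of regression and signal recovery problems by repeatedly linearizing a concave penalty [2, 14]. We consider the problem

$$\min_{x\in R^n} f(x):=\|Ax-b\|^2+\lambda\sum_{i=1}^n(|x_i|+\varepsilon)^p, \tag{1.1}$$

where $A\in R^{m\times n}$, $b\in R^m$, $\lambda>0$, $\varepsilon>0$ and $0<p<1$ are fixed. From any starting point $x^0$, the IRL1 selects

$$x^{k+1}\in\arg\min_{x\in R^n}\ \|Ax-b\|^2+\lambda\sum_{i=1}^n\frac{p\,|x_i|}{(|x_i^k|+\varepsilon)^{1-p}}. \tag{1.2}$$

The subproblem may have several solutions, and any of them may be selected.

The main theorem of Chen and Zhou [3, Theorem 2.1] asserts that $\{x^k\}$ converges to a stationary point of (1.1), and gives conditions under which the limit minimizes $f$ along a coordinate half-line. The proof in [3] infers convergence of the whole sequence from the vanishing of the steps. This inference needs a further argument, as the sequence $\sin\sqrt k$ shows. The general result announced in the published version [4] is that the iterates are bounded and their accumulation points are stationary.

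Later proofs of whole-sequence convergence for reweighted methods, such as those of Ochs, Dosovitskiy, Brox and Pock [8] and of Yu and Pong [13], follow the scheme of Attouch, Bolte and Svaiter [1]. This is the simplest earlier route known to us. It requires a quadratic decrease estimate, a subgradient estimate, the Kurdyka–Łojasiewicz inequality and a summation argument. Its difficulty lies in the inequality, which is imported from real analytic or o-minimal geometry.

An older principle, due to Ostrowski [9], is that a bounded sequence with vanishing steps and finitely many accumulation points converges. Schifano, Strawderman and Wells [11] prove convergence of majorization-minimization algorithms when the stationary set is assumed finite and the subproblems are uniquely solvable. For a different penalty and algorithm, Woodworth and Chartrand [12] argue by local expansions that the stationary points cannot form a continuum.

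In this paper, we show that the stationary set of (1.1) is always finite. We have not found this fact in the literature. With it, Ostrowski's principle applies, and none of the four ingredients above is needed. The coordinatewise statements then follow from the sign of one derivative, which replaces the pseudoconvexity lemmas of [3]. We thus obtain all of [3, Theorem 2.1]. We do not address the finite length of the sequence, which the Kurdyka–Łojasiewicz method also gives but which is not part of that theorem.

We end this section with notation. Put $\phi(t)=\lambda(t+\varepsilon)^p$ for $t\ge0$. This function is strictly concave, and $\phi'>0$. A point $x$ is stationary if $0\in\partial f(x)$, where $\partial$ is the Clarke subdifferential [5]. Since $f(x)-\phi'(0)\|x\|_1$ is continuously differentiable, stationarity means

$$0\in 2a_i^T(Ax-b)+\phi'(|x_i|)\,\partial|x_i|,\qquad i=1,\dots,n. \tag{1.3}$$

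Here $a_i$ is the $i$th column of $A$, and $\partial|t|$ equals $\{\operatorname{sign}t\}$ for $t\neq0$ and $[-1,1]$ for $t=0$. We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the $i$th unit vector and $\mathbf 1$ for the vector of ones. Absolute values and scalar powers of vectors are taken componentwise.

## 2 Convergence analysis

We begin with the subsequential result of [3, 4]. We prove it from the majorization property of the IRL1 [2, 14].

**Lemma 2.1.** *Any sequence $\{x^k\}$ generated by (1.2) is bounded, satisfies $x^{k+1}-x^k\to0$, and has only stationary points of (1.1) as accumulation points.*

**Proof** Let

$$g(x,z)=\|Ax-b\|^2+\sum_{i=1}^n\Big(\phi(|z_i|)+\phi'(|z_i|)(|x_i|-|z_i|)\Big).$$

The function $g(\cdot,z)$ is convex, and $x^{k+1}$ minimizes $g(\cdot,x^k)$. By strict concavity of $\phi$, we have $f(x)\le g(x,z)$, with equality if and only if $|x|=|z|$. Hence

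$$f(x^{k+1})\le g(x^{k+1},x^k)\le g(x^k,x^k)=f(x^k). \tag{2.1}$$

As $f$ is nonnegative and coercive, $\{f(x^k)\}$ converges and $\{x^k\}$ is bounded.

Let $(z,\bar z)$ be any accumulation point of the pairs $(x^k,x^{k+1})$. By continuity, $\bar z$ minimizes $g(\cdot,z)$, and (2.1) gives

$$f(\bar z)=g(\bar z,z)=g(z,z).$$

By the second equality, $z$ also minimizes $g(\cdot,z)$. The optimality condition for this is (1.3) at $z$, so $z$ is stationary.

By the first equality, $|\bar z|=|z|$. If $\bar z_i=-z_i\ne0$ for some $i$, then at the midpoint of $z$ and $\bar z$ the term $\phi'(|z_i|)|x_i|$ would drop to zero, while every other term of $g(\cdot,z)$ would be at most the average of its values at the endpoints. This contradicts minimality. So $\bar z=z$ for every accumulation point, and therefore $x^{k+1}-x^k\to0$. □

The next lemma is the heart of the proof.

**Lemma 2.2.** *Let $Q\in R^{r\times r}$ be symmetric positive semidefinite, $c\in R^r$, $s>0$ and $0<\delta\le1$. Then the set*

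$$X=\{\,w\in[\delta,\infty)^r \mid w+Qw^{-s}=c\,\}$$

*is finite.*

**Proof** *Step 1: linear relations on $X$.* Let $J\subset\{1,\dots,r\}$. If two solutions $(w,y)$ of the linear system $w+Qy=c$ have the same $w_j$ for $j\in J$ and the same $y_j$ for $j\notin J$, then their difference satisfies

$$\Delta y^TQ\,\Delta y=-\Delta y^T\Delta w=0,$$

so $\Delta w=-Q\,\Delta y=0$. On the solution set of this linear system, $w$ is therefore an affine function of those $r$ coordinates. Thus for each pair $(i,J)$ there are constants $\theta_0,\dots,\theta_r$ such that

$$w_i=\theta_0+\sum_{j\in J}\theta_jw_j+\sum_{j\notin J}\theta_jw_j^{-s},\qquad\forall\, w\in X. \tag{2.2}$$

Choose $C\ge1$ with $\sum_{j=0}^r|\theta_j|\le C$ for each of the finitely many pairs $(i,J)$.

*Step 2: a bound for exponential sums.* Let $E$ be the space of finite linear combinations of the functions

$$u_w(\alpha)=w_1^{\alpha_1}\cdots w_r^{\alpha_r},\qquad \alpha\in R^r_+=[0,\infty)^r,$$

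with $w\in X$. Put $L=1+s+\frac12\log C$, $K=[0,L]^r$ and $\|u\|_K=\max_K|u|$. We claim that

$$|u(\alpha)|\le e^{\|\alpha\|^2}\|u\|_K,\qquad\forall\, u\in E,\quad \forall\,\alpha\in R^r_+. \tag{2.3}$$

Given $\gamma\in R^r_+$, take $J=\{j\mid\gamma_j<s\}$ and multiply (2.2) by $u_w(\gamma)$. By linearity, every $u\in E$ satisfies

$$u(\gamma+e_i)=\theta_0u(\gamma)+\sum_{j\in J}\theta_ju(\gamma+e_j)+\sum_{j\notin J}\theta_ju(\gamma-se_j). \tag{2.4}$$

By the choice of $J$, each argument $\beta$ on the right lies in $R^r_+$ and satisfies

$$\|\beta\|^2\le\|\gamma\|^2+2s+1=\|\gamma+e_i\|^2+2(s-\gamma_i).$$

Let $u\neq0$. Since $u$ grows at most exponentially, $e^{-\|\alpha\|^2}|u(\alpha)|$ attains a positive maximum at some $\bar\alpha\in R^r_+$. If $\bar\alpha_i\ge1$, apply (2.4) with $\gamma=\bar\alpha-e_i$. Using $|u(\beta)|\le e^{\|\beta\|^2-\|\bar\alpha\|^2}|u(\bar\alpha)|$, we obtain

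$$|u(\bar\alpha)|\le Ce^{2(s-\gamma_i)}|u(\bar\alpha)|,$$

and hence $\bar\alpha_i=\gamma_i+1\le L$. So $\bar\alpha\in K$, and the maximum is at most $\|u\|_K$. This proves (2.3). In particular, $\|\cdot\|_K$ is a norm on $E$.

*Step 3: compactness.* Define the averaging operator

$$(Tu)(\alpha)=\int_{\alpha+[0,1]^r}u(\beta)\,d\beta .$$

Each $u_w$ is an eigenfunction of $T$, with eigenvalue $\mu_w=\int_{[0,1]^r}u_w\ge\delta^r$. If $u\in E$ and $\|u\|_K\le1$, then (2.3) gives $|u|\le M:=e^{r(L+1)^2}$ on $[0,L+1]^r$. Hence

$$|Tu(\alpha)|\le M,\qquad|Tu(\alpha)-Tu(\alpha')|\le2M\|\alpha-\alpha'\|_1,\qquad\forall\,\alpha,\alpha'\in K. \tag{2.5}$$

Suppose that $X$ contains infinitely many distinct points $w^1,w^2,\dots$, and let $E_k$ be the span of $u_{w^1},\dots,u_{w^k}$, with $E_0=\{0\}$. Distinct exponential functions are linearly independent, so $u_{w^k}\notin E_{k-1}$. Subtract from $u_{w^k}$ a nearest point of $E_{k-1}$ and normalize. This gives $v_k\in E_k$ with

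$$\|v_k\|_K=1=\operatorname{dist}(v_k,E_{k-1}).$$

For $l<k$, both $Tv_k-\mu_{w^k}v_k$ and $Tv_l$ belong to $E_{k-1}$. Therefore

$$\|Tv_k-Tv_l\|_K\ge\mu_{w^k}\ge\delta^r .$$

But by (2.5) and the Arzelà–Ascoli theorem, $\{Tv_k\}$ has a subsequence that converges uniformly on $K$. This contradiction shows that $X$ is finite. □

**Remark 1.** Each step has a classical model. Step 1 is the usual uniqueness argument for symmetric positive semidefinite linear complementarity problems [6]. Step 2 adapts to real exponents the reduction of monomials by which one shows that a polynomial system has finitely many solutions [7]. Step 3 is Riesz's argument on the eigenvalues of a compact operator [10].

**Lemma 2.3.** *Problem (1.1) has finitely many stationary points.*

**Proof** Let $x$ be stationary. Multiplying (1.3) by $x_i$ and summing, we get

$$\sum_{i=1}^n|x_i|\,\phi'(|x_i|)=2(Ax)^T(b-Ax)\le\tfrac12\|b\|^2.$$

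Since $t\phi'(t)\to\infty$ as $t\to\infty$, the stationary points form a bounded set. So there is $\delta\in(0,1]$ such that $(|x_i|+\varepsilon)^{p-1}\ge\delta$ for all stationary $x$ and all $i$.

It suffices to show that finitely many stationary points have a given sign vector $\sigma\in\{-1,0,1\}^n\setminus\{0\}$. Let $S$ be the support of $\sigma$, and let $B$ be the matrix with columns $\sigma_ia_i$, $i\in S$. Put

$$s=\frac1{1-p},\qquad w=\big((|x_i|+\varepsilon)^{p-1}\big)_{i\in S}.$$

Then $|x_S|=w^{-s}-\varepsilon\mathbf 1$, so $w$ determines $x$, and $Ax=B(w^{-s}-\varepsilon\mathbf 1)$. Multiplying (1.3) by $\sigma_i/(\lambda p)$ for $i\in S$ gives

$$w+\frac{2}{\lambda p}B^TB\,w^{-s}=\frac{2}{\lambda p}B^T(b+\varepsilon B\mathbf 1).$$

By Lemma 2.2, this system has finitely many solutions in $[\delta,\infty)^{|S|}$. □

**Theorem 2.1.** *Every sequence $\{x^k\}$ generated by the IRL1 (1.2) converges to a stationary point $x^*$ of (1.1). Moreover, fix an index $i$ and put*

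$$d_i=a_i^T\Big(\sum_{j\ne i}a_jx_j^*-b\Big).$$

*(1) If $a_i\neq0$ and $\varepsilon\ge\Big(\dfrac{\lambda p(1-p)}{2\|a_i\|^2}\Big)^{\frac1{2-p}}$, then*

$$f(x^*)\le f(x^*+te_i)\quad\text{for}\quad t\in\begin{cases}[-x_i^*,\infty)&\text{if } x_i^*\ge0,\\ (-\infty,-x_i^*]&\text{if } x_i^*\le0.\end{cases} \tag{2.6}$$

*(2) If $|d_i|\le\dfrac{\|a_i\|^2\varepsilon}{1-p}$, then (2.6) holds. If $d_i=0$, then $x_i^*=0$ and*

$$f(x^*)\le f(x^*+te_i)\quad\text{for all}\quad t\in R. \tag{2.7}$$

**Proof** By Lemmas 2.1 and 2.3, the accumulation points of $\{x^k\}$ form a nonempty finite set $Z$ of stationary points, and $\operatorname{dist}(x^k,Z)\to0$. Choose $\rho>0$ such that distinct points of $Z$ are more than $3\rho$ apart. For all large $k$, the iterate $x^k$ is within $\rho$ of exactly one point $z^k\in Z$, and $\|x^{k+1}-x^k\|\le\rho$. Then $\|z^{k+1}-z^k\|\le3\rho$, so $z^k$ is eventually a fixed element $x^*$ of $Z$. Hence $x^k\to x^*$.

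For (1) and (2), take any $\sigma\in\{-1,1\}$ with $\sigma x_i^*\ge0$, and define for $\tau\ge0$

$$h(\tau)=f\big(x^*+(\sigma\tau-x_i^*)e_i\big)=\|a_i\|^2\tau^2+2\sigma d_i\tau+\lambda(\tau+\varepsilon)^p+\text{const}.$$

Statement (2.6) says that $\tau^*=|x_i^*|$ minimizes $h$ on $[0,\infty)$ for each such $\sigma$. By (1.3),

$$h'(\tau^*)=0\ \text{ if }\ \tau^*>0,\qquad h'(\tau^*)\ge0\ \text{ if }\ \tau^*=0. \tag{2.8}$$

So it is enough to find a positive function whose product with $h'$ is nondecreasing. Indeed, (2.8) then gives $h'\le0$ on $[0,\tau^*)$ and $h'\ge0$ on $(\tau^*,\infty)$.

Under the hypothesis of (1), $h'$ itself is nondecreasing, because

$$h''(\tau)\ge2\|a_i\|^2-\lambda p(1-p)\varepsilon^{p-2}\ge0.$$

Under the hypothesis of (2),

$$\big((\tau+\varepsilon)^{1-p}h'(\tau)\big)'=2(\tau+\varepsilon)^{-p}\Big((2-p)\|a_i\|^2\tau+\|a_i\|^2\varepsilon+(1-p)\sigma d_i\Big)\ge0.$$

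This proves (2.6) in both cases.

Finally, if $d_i=0$, then $h'>0$ on $[0,\infty)$, and (2.8) forces $x_i^*=0$. Both cases of (2.6) now apply, and together they give (2.7). □

**Remark 2.** In [3], part (2) is stated under the stronger hypothesis $|d_i|\le\|a_i\|^2\varepsilon/(2(1-p))$. Theorem 2.1 therefore contains [3, Theorem 2.1].
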